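# Tight Bounds for Submodular Function Minimization with Covering Type Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a non-negative submodular function on $n$ elements, given by a value oracle and vanishing on the empty set, under $m$ covering type linear constraints. Let $\Delta_i$ be the $i$th largest number of non-zero coefficients in a constraint, with $\Delta_i=0$ for $i>m$, and let $\Pi$ be the largest size of a connected component of the function. Kamiyama obtained the approximation ratio $\max\{\Delta_2,\min\{\Delta_1,1+\Pi\}\}$. We give a randomized polynomial-time algorithm whose ratio is at most

$$\max\Big\{\Delta_{k+1},\ O\big(\sigma\sqrt{\log(k+1)}+\sigma\log(1+k/\sigma)\big)\Big\}$$

for every $1\le k\le m$, where $\sigma=\Theta(1+\sqrt{\Pi/\log(mn)})$. On instances with $\Pi\le n^\zeta$ and $m\le n^\kappa$, for fixed $0<\zeta<1$ and $\kappa\ge0$, its worst-case ratio is optimal up to a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For fixed $k$ and $\varepsilon>0$, we also obtain the ratio $\max\{\Delta_{k+1},1+\varepsilon,\varepsilon\sqrt{\Pi/\log n}\}$ deterministically.

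**Keywords** Submodular function minimization · Covering integer program · Approximation algorithm

## 1 Introduction

A real function $\rho$ on the subsets of an $n$-element set $N$ is *submodular* if

$$\rho(X)+\rho(Y)\ge\rho(X\cup Y)+\rho(X\cap Y)\qquad(X,Y\subseteq N).$$

Such functions model costs with economies of scale. Without constraints, they can be minimized in polynomial time from a value oracle [7,17].

Covering constraints make the problem much harder. Iwata and Nagano [8] treated set covering constraints. Koufogiannakis and Young [13] obtained the ratio $\Delta_1$, the largest number of variables in a constraint, for monotone costs and general covering constraints. For one cardinality constraint, Svitkina and Fleischer [18] proved a lower bound of order $\sqrt{n/\log n}$, and matched it with an algorithm that meets half of the demand. For monotone costs and a submodular covering constraint, Iyer and Bilmes [9] came within logarithmic factors of $\sqrt n$, using the $O(\sqrt n\log n)$-approximation of submodular functions by Goemans et al. [6]. For linear costs, Kolliopoulos and Young [12] gave the ratio $O(\log m)$, and Takazawa and Mizuno [19] gave the ratio $\Delta_2$ when $\Delta_2\ge2$. The closest work is that of Kamiyama [10], who extended the last result to non-negative submodular costs with the ratio

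$$\max\{\Delta_2,\min\{\Delta_1,1+\Pi\}\}.$$

Here $\Pi$ is the largest size of a connected component of $\rho$. This bound accommodates one dense constraint, at a price linear in $\Pi$.

We accommodate any number $k$ of dense constraints and reduce the dependence on $\Pi$ to a square root. For a positive integer $L$, put

$$\sigma:=\big\lceil\sqrt{\Pi/L}\,\big\rceil,\qquad \Phi:=\sigma\Big(\sqrt{\log(k+1)}+\log(1+k/\sigma)\Big).\tag{1}$$

With $L=\lceil\log(mn)\rceil$, our algorithm runs in polynomial time and, with probability at least $9/10$, achieves the ratio

$$\max\{\Delta_{k+1},\,O(\Phi)\}$$

(Theorem 1). One can try every $k$ and keep the best solution. For $k=1$, the term $1+\Pi$ becomes $O(1+\sqrt{\Pi/\log n})$. For $k\le\sigma$, having $k$ dense constraints costs only a further factor $O(\sqrt{\log(k+1)})$, whereas the usual greedy covering argument loses at least a logarithmic factor.

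Both terms of $\Phi$ are necessary. For fixed $0<\zeta<1$ and $\kappa\ge0$, Theorem 2 determines the best ratio of a randomized polynomial-time algorithm on instances with $\Pi\le n^\zeta$ and $m\le n^\kappa$.

| Range | Best ratio | Assumption for the lower bound |
|---|---|---|
| $\kappa=0$ | $\Theta(\sqrt{n^\zeta/\log n})$ | none |
| $0<\kappa\le\zeta/2$ | $\Theta(\sqrt{n^\zeta})$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
| $\kappa>\zeta/2$ | $\Theta(\sqrt{n^\zeta\log n})$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |

The first lower bound is essentially that of [18]. We do not claim that $\Phi$ is optimal in other ranges, such as $\Pi=n$ with many constraints. When $\Delta_{k+1}$ is a constant, it cannot be replaced by a smaller constant under the unique games conjecture, even for linear costs [11].

The constant in Theorem 1 is large. For fixed $k\ge1$ and $\varepsilon>0$, Theorem 3 gives a deterministic polynomial-time algorithm with the ratio

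$$\max\big\{\Delta_{k+1},\ 1+\varepsilon,\ \varepsilon\sqrt{\Pi/\log n}\big\}.$$

For $\varepsilon\le1$, the better of this algorithm and a $\Delta_1$-approximation never has a weaker guarantee than that of [10].

The main new idea is to ask for only a $1/\gamma$ fraction of each demand in a greedy step. An optimal solution then supplies $\gamma$ times what is asked, and Lemma 3 turns this surplus into a saving of a factor about $\sqrt\gamma$. Several other ingredients are borrowed. The dual update comes from [8,10], and we analyze it by the local ratio method [1]. The greedy steps use multiplicative weights, as in [16]. Samples that overlap an optimal solution unusually well were exploited in [18]. Belgi and Nutov [2], working on covering Steiner trees, use restarted greedy attempts with frozen deficits, the vector (6) below, and a payment rule similar to Algorithm 1. They feed that vector into a perceptron update, while we use it as a dual direction.

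## 2 Preliminaries

Logarithms are binary unless written $\ln$. For a vector $v$ and a set $X$, we write $v(X):=\sum_{j\in X}v(j)$.

The input consists of a set $N$ of $n\ge2$ elements, a submodular function $\rho\colon2^N\to\mathbb R_+$ with $\rho(\emptyset)=0$, vectors $a_1,\dots,a_m\in\mathbb R_+^N$, and numbers $b_1,\dots,b_m\ge0$. The function $\rho$ need not be monotone and is given by a value oracle. All numbers, including the oracle answers, are rationals of polynomial encoding length. The problem SCIP is

$$\text{minimize }\rho(X)\quad\text{subject to}\quad a_i(X)\ge b_i\ \ (1\le i\le m),\quad X\subseteq N.$$

We assume that $N$ is feasible. We fix an optimal solution $S^*$ and put $\mathsf{OPT}:=\rho(S^*)$. The number of non-zero entries of $a_i$ is $\Delta_i$. The constraints are ordered so that $\Delta_1\ge\dots\ge\Delta_m$, and $\Delta_i:=0$ for $i>m$.

The *components* $I_1,\dots,I_\delta$ of $\rho$ form the finest partition of $N$ such that

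$$\rho(X)=\sum_{p=1}^{\delta}\rho(X\cap I_p)\qquad(X\subseteq N).\tag{2}$$

They can be computed in polynomial time [10, Appendix A]. The *dependency* is $\Pi:=\max_p|I_p|$. We use only (2) and $|I_p|\le\Pi$, so an upper bound on the dependency may serve as $\Pi$.

Let $f$ be non-negative and submodular with $f(\emptyset)=0$. Then $f$ is subadditive, that is, $f(X\cup Y)\le f(X)+f(Y)$. The following can be found in polynomial time.

- The unique maximal minimizer of $f$, and a minimizer among the sets containing a given element [7,17].
- For a non-zero $w\in\mathbb R_+^N$, a set $T$ minimizing $f(T)/w(T)$ subject to $w(T)>0$ [15].

Suppose that a set $A$ violates constraint $i$. Following [3], define

$$c_i^A(j):=\begin{cases}\min\{1,\ a_i(j)/(b_i-a_i(A))\}&\text{if }j\notin A,\\0&\text{if }j\in A.\end{cases}$$

Then, for every $X\subseteq N$,

$$c_i^A(X)\ge1\iff a_i(A\cup X)\ge b_i.\tag{3}$$

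Indeed, both sides hold if some $j\in X$ has $c_i^A(j)=1$, and otherwise no coefficient on $X$ is truncated. In particular, $c_i^A(S^*)\ge1$.

## 3 Algorithm

Let $\mathrm P(\rho)$ be the set of vectors $z$ with $z(X)\le\rho(X)$ for all $X\subseteq N$. For $z\in\mathrm P(\rho)$, the function $\rho-z$ is non-negative and submodular, and it satisfies (2). Let $A(z)$ be the unique maximal set on which it vanishes. Given a non-zero $u\in\mathbb R_+^N$ with $u(A(z))=0$, *raising $z$ along $u$* means replacing $z$ by

$$z':=z+\Big(\min_{X:\,u(X)>0}\frac{\rho(X)-z(X)}{u(X)}\Big)u.$$

The first lemma is [10, Lemma 2] for a general direction.

**Lemma 1** *We have $z'\in\mathrm P(\rho)$ and $A(z)\subsetneq A(z')$.*

*Proof* The choice of the step length gives $z'\in\mathrm P(\rho)$. The function $\rho-z'$ vanishes on $A(z)$ and on a set $X$ attaining the minimum, so $A(z')$ contains both. Since $u(X)>0$, we have $X\not\subseteq A(z)$. □

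We first remove the sparse constraints. Fix $k\ge0$ and start with $z=0$. While $A(z)$ violates a constraint $i>k$, raise $z$ along $c_i^{A(z)}$. By Lemma 1, this takes at most $n$ steps. The *reduced instance* has the objective $\rho-z$ and the constraints $1,\dots,k$.

**Lemma 2** *If $X$ is an $\alpha$-approximate solution of the reduced instance, then $A(z)\cup X$ is feasible for the original instance and has cost at most $\max\{\Delta_{k+1},\alpha\}\mathsf{OPT}$.*

*Proof* Feasibility is clear. Every direction $u$ used satisfies $u(N)\le\Delta_{k+1}\le\Delta_{k+1}u(S^*)$. Hence $z\ge0$ and $z(N)\le\Delta_{k+1}z(S^*)$. By the subadditivity of $\rho-z$,

$$\rho(A(z)\cup X)\le z(N)+(\rho-z)(X)\le\Delta_{k+1}z(S^*)+\alpha(\rho-z)(S^*).$$

The non-negative numbers $z(S^*)$ and $(\rho-z)(S^*)$ sum to $\mathsf{OPT}$. □

Taking $k=0$ and $X=\emptyset$ gives a solution of cost at most $\Delta_1\mathsf{OPT}\le n\,\mathsf{OPT}$.

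From here until the proof of Theorem 1, we work with a reduced instance having $k\ge1$ constraints, and $\rho$, $S^*$ and $\mathsf{OPT}$ refer to it. We fix an integer $L\ge1$ and use the notation (1).

The basic subroutine receives a positive integer $\gamma$, a non-empty set $K$ of constraints, and a weight $y_i>0$ and a vector $d_i\in[0,1]^N$ for each $i\in K$. Define

$$Y:=\sum_{i\in K}y_i,\qquad g(T):=\sum_{i\in K}y_i\min\{1,d_i(T)\},\qquad h(T):=\sum_{i\in K}y_i\min\{\gamma,d_i(T)\},$$

$$\tau:=\big\lceil\sqrt{\Pi/(\gamma L)}\,\big\rceil,\qquad D:=\gamma\tau^2L,$$

$$\Theta:=\{\infty\}\cup\{2^{-t}\gamma Y: t=0,1,\dots,\lceil\log(320n\tau D)\rceil\}.$$

The subroutine works on one component $I$. Since $D\ge\Pi$, we can pad $I$ to exactly $D$ elements with dummies on which every $d_i$ vanishes.

**Algorithm 1** (input: $\theta\in\Theta$ and a sequence of elements of $I$)

1. Set $w:=0$ and $r_i:=y_i$ for $i\in K$.
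2. Scan the sequence, skipping repeated elements. For the current element $j$, set
$$w(j):=\min\Big\{\theta,\ \sum_{i\in K}\min\{r_i,\,y_id_i(j)\}\Big\}.$$
Then decrease the numbers $r_i$ by a total of $w(j)$, greedily in the order of the indices, taking at most $\min\{r_i,y_id_i(j)\}$ from $r_i$.
3. Output $w$, viewed as a vector on $N$ that vanishes outside $I$.

The elements of a set $T$ take at most $\min\{y_i,y_id_i(T)\}$ from $r_i$ in total. Therefore

$$w(T)\le g(T)\le Y\qquad(T\subseteq N).\tag{4}$$

A *random run* of Algorithm 1 uses a sequence of $D$ independent uniform elements of $I$.

Next we describe an *attempt* to extend a set $A$ to a feasible solution, given an estimate $B>0$ of $\mathsf{OPT}$. Put

$$\Gamma:=\lceil\log(1+\min\{k,\sigma\})\rceil,\qquad k_0:=\lceil\sigma/\Gamma\rceil.$$

Note that $1\le\Gamma\le\sigma$. The vectors $c_i:=c_i^A$ stay fixed during the attempt, while a set $X$ grows. The symbol $K$ always denotes the set of constraints currently violated by $A\cup X$. By (3), $c_i(X)<1$ for $i\in K$.

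**Algorithm 2** (input: $A$ and $B$)

1. Set $X:=\emptyset$ and call Greedy$(1,k_0)$.
2. While there are $i\in K$, $j\notin X$ and a set $T\ni j$ with $c_i(j)>1/\Gamma$ and $\rho(T)\le B$, set $X:=X\cup T$.
3. Call Greedy$(\Gamma,0)$ and return $X$.

**Greedy$(\gamma,\bar k)$** Set $y_i:=1$ for $i\in K$. While $|K|>\bar k$, do the following.

- (a) For $i\in K$, set $d_i(j):=\min\{1,\gamma c_i(j)\}$ if $j\notin X$, and $d_i(j):=0$ if $j\in X$.
- (b) For every component and every $\theta\in\Theta$, make $\lceil12\gamma D\,2^{4L}\ln(10(n+1)^2)\rceil$ independent random runs of Algorithm 1. For every non-zero output $w$, find a set $T$ minimizing $\rho(T)/w(T)$.
- (c) If one of these pairs $(w,T)$ satisfies
$$\rho(T)\le2560\,\tau B\,w(T)/Y,\tag{5}$$
choose one, multiply each $y_i$ by $1-\frac12\min\{1,d_i(T)\}$, and set $X:=X\cup T$.
- (d) Otherwise the attempt *stalls*. It ends and returns the vector
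$$u(j):=\begin{cases}\sum_{i\in K}y_ic_i(j)&\text{if }j\in X,\\0&\text{if }j\notin X.\end{cases}\tag{6}$$

The vector (6) vanishes on $A$, so the following algorithm for the reduced instance is well-defined.

**Algorithm 3**

1. Use Lemma 2 to find a feasible set $Q_0$ with $\rho(Q_0)\le n\,\mathsf{OPT}$, and record it. If $\rho(Q_0)=0$, output it and halt.
2. For each $B=2^{-t}\rho(Q_0)$ with $t=0,1,\dots,\lceil\log n\rceil$, set $z:=0$ and repeatedly run Algorithm 2 on $A(z)$ and $B$.
   - If it returns a set $X$, record $A(z)\cup X$ and go to the next $B$.
   - If it returns $u=0$, go to the next $B$.
   - If it returns $u\ne0$, raise $z$ along $u$.
3. Output the cheapest recorded set.

## 4 Analysis

Every recorded set is feasible. By Lemma 1, there are at most $n+1$ attempts for each $B$. Every set added during an attempt contains an element outside $X$. Hence Step (b) is executed at most $(n+1)^2$ times for each $B$.

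Each $y_i$ is a product of at most $n$ rationals of polynomial length. Algorithm 1 only adds, subtracts and compares the numbers $\theta$, $y_i$ and $y_id_i(j)$. A raising step adds polynomially many bits to a common denominator of $z$. Thus the running time is $2^{O(L)}$ times a polynomial in the input size.

The next lemma is the main step. It compares $w$ with $h$, which can be $\gamma$ times as large as $g$.

**Lemma 3** *Let $S\subseteq I$ satisfy $h(S)\ge\gamma Y/(4n)$. For some $\theta\in\Theta$, a random run of Algorithm 1 gives*

$$w(S)\ge\frac{h(S)}{640\gamma\tau}$$

*with probability at least $2^{-4L}/(12\gamma D)$.*

*Proof* Put $H:=h(S)$ and $\eta_i:=\gamma/\max\{\gamma,d_i(S)\}$. For $j\in S$, put $v(j):=\sum_iy_i\eta_id_i(j)$. Since $\eta_id_i(S)=\min\{\gamma,d_i(S)\}$, we have $v(S)=H$.

We first prove an inequality that holds between any two draws. Let $\operatorname{inc}(j)$ be the amount by which $w(j)$ would increase if $j$ were drawn next. For $j\in S$, let

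$$\ell(j):=\sum_i(y_i-r_i)\eta_id_i(j).$$

These numbers are non-negative and never decrease, and $\ell(S)\le\gamma\sum_i(y_i-r_i)=\gamma w(I)$. Furthermore,

$$\sum_i\min\{r_i,y_id_i(j)\}\ge\sum_ir_i\eta_id_i(j)=v(j)-\ell(j).$$

Apply this at the present moment if $j$ has not been drawn, and just before its first draw otherwise. In both cases, $\operatorname{inc}(j)+w(j)\ge\min\{\theta,v(j)\}-\ell(j)$. Summing and using $\gamma+1\le2\gamma$ gives

$$\operatorname{inc}(J')\ge\sum_{j\in J'}\min\{\theta,v(j)\}-2\gamma w(I)\qquad(J'\subseteq S).\tag{7}$$

Order the elements of $S$ so that their $v$-values are $v_1\ge v_2\ge\cdots$. Let $J_s$ consist of the first $s$ elements, and let $J$ consist of those with index at most $\gamma L/\tau$. Define

$$s_0:=\gamma\tau L,\qquad x_s:=\frac s{s_0},\qquad t_s:=\begin{cases}L\sqrt{x_s}/4&\text{if }x_s\le1,\\Lx_s^2/32&\text{if }x_s>1.\end{cases}$$

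Then

$$\sum_{s\ge1}\frac1{t_s}=\frac4L\sum_{s\le s_0}\sqrt{\frac{s_0}s}+\frac{32}L\sum_{s>s_0}\frac{s_0^2}{s^2}\le\frac{40s_0}L=40\gamma\tau.$$

Since $v(S)=H$, one of the following two cases occurs.

*Case 1: $v(J)\ge H/2$.* Take $\theta=\infty$ and $q:=\lceil|J|/\gamma\rceil$. Write $|J|/\gamma=\xi L/\tau$, where $0<\xi\le1$. The first $q$ draws all lie in $J$ with probability

$$(|J|/D)^q\ge D^{-1}(\xi/\tau^3)^{\xi L/\tau}\ge2^{-4L}/D,$$

because $(\xi/\tau)\ln(\tau^3/\xi)\le4/e$.

Condition on this event. These draws are then independent and uniform in $J$. Let $W$ be the value of $w(I)=w(J)$ after them. By (7), each of them increases $w(J)$ by at least $(v(J)-2\gamma\,\mathbb EW)/|J|$ in expectation. As $|J|/q\le\gamma$, we get

$$\gamma\,\mathbb EW\ge v(J)-2\gamma\,\mathbb EW,$$

and hence $\mathbb EW\ge H/(6\gamma)$. By (4), $W\le g(S)\le H$. Thus $W\ge H/(12\gamma)$ with conditional probability at least $1/(12\gamma)$. Later draws do not decrease $w(S)$, which settles this case.

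*Case 2: $v_st_s\ge H/(80\gamma\tau)$ for some $s>\gamma L/\tau$.* Write $x:=x_s$. Since $s\le D$, we have $x\le\tau$ and $t_s\le D/\gamma$. Therefore

$$\frac{\gamma Y}{320n\tau D}\le v_s\le\gamma Y,$$

and we can choose $\theta\in\Theta$ with $v_s/2\le\theta\le v_s$. Call a draw *successful* if it increases $w(S)$ by at least $\theta/4$. It suffices to have at least $t_s$ successful draws, since $t_s\theta/4\ge H/(640\gamma\tau)$.

Put $q:=\lceil s/(4\gamma)\rceil$. Before each of the first $q$ draws, $w(I)\le s\theta/(4\gamma)$, so (7) gives $\operatorname{inc}(J_s)\ge s\theta/2$. Since $\operatorname{inc}(j)\le\theta$, at least $s/4$ elements of $J_s$ have $\operatorname{inc}(j)\ge\theta/4$. Hence the number of successful draws stochastically dominates a binomial variable $Z$ with $q$ trials and success probability $\pi:=s/(4D)$. Its mean is

$$\mu:=q\pi\ge\frac{s^2}{16\gamma D}=\frac{Lx^2}{16}.$$

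If $x>1$, then $t_s\le\mu/2$. As $Z\le q$, we get $\Pr[Z\ge t_s]\ge\mu/(2q)\ge1/(8D)$. If $t_s\le1$, then $\Pr[Z\ge t_s]\ge\pi\ge1/(4D)$.

Finally, suppose that $x\le1$ and $t_s>1$. Put $t:=\lceil t_s\rceil\le L\sqrt x/2$. Since $x>\tau^{-2}$, we have $t_s\le\tau Lx/4=s/(4\gamma)$, so $t\le q$. Form $t$ disjoint groups of $\lfloor q/t\rfloor\ge q/(2t)$ trials. Each group contains a success with probability at least

$$1-e^{-\mu/(2t)}\ge1-e^{-x^{3/2}/16}\ge x^{3/2}/32.$$

For $0<x\le1$, we have $\frac{\sqrt x}2\big(5+\frac32\log\frac1x\big)\le4$. Consequently,

$$(32/x^{3/2})^{t}\le2^{4L},\tag{8}$$

and $\Pr[Z\ge t]\ge2^{-4L}$. □

**Lemma 4** *If Algorithm 2 returns a set $X$, then $\rho(X)=O(\Phi B)$.*

*Proof* By subadditivity, it suffices to bound the total cost of the sets added to $X$.

Consider a call Greedy$(\gamma,\bar k)$ that starts with $k'>\bar k$ violated constraints, and put $\lambda:=2560\tau B$. We have $1-x/2\ge2^{-x}$ on $[0,1]$, and $d_i(T)\le\gamma c_i(T\setminus X)$ when $T$ is added. Thus every $i\in K$ always satisfies

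$$y_i\ge2^{-\gamma c_i(X)}>2^{-\gamma}.$$

An iteration changes $Y$ to a value $Y'\le Y-g(T)/2$. By (4) and (5), its cost is at most $\lambda g(T)/Y$. This is at most $2\lambda\ln(Y/Y')$ for every iteration except the last, and at most $\lambda$ for the last. The last iteration starts with $Y\ge(\bar k+1)2^{-\gamma}$. Hence the call costs at most

$$\lambda\Big(1+2\ln\frac{2^\gamma k'}{\bar k+1}\Big).\tag{9}$$

In Step 1, $\tau=\sigma$ and $k'/(k_0+1)\le k\Gamma/\sigma$. By (9), the cost is $O\big(\sigma B(1+\log\Gamma+\log(1+k/\sigma))\big)$.

Step 2 starts with $|K|\le k_0$. Each iteration increases $c_i(X)$ by more than $1/\Gamma$ for some $i\in K$. So there are at most $k_0\Gamma\le2\sigma$ iterations, each of cost at most $B$.

In Step 3, $k'\le\min\{k,\sigma\}\le2^\Gamma$ and $\tau\le1+\sigma/\sqrt\Gamma\le2\sigma/\sqrt\Gamma$. By (9), the cost is $O(\tau\Gamma B)=O(\sigma\sqrt\Gamma B)$.

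Since $\Gamma\le2\log(k+1)$, these costs sum to $O(\Phi B)$. □

**Lemma 5** *Fix a value $B\ge\mathsf{OPT}$ in Algorithm 3. With probability at least $9/10$, every vector $u$ returned for this $B$ satisfies $u(N)<2u(S^*)$.*

*Proof* Consider an execution of Step (b), condition on the past, and define $u$ by (6). We have $u(N)=\sum_{i\in K}y_ic_i(X)<Y$. So the inequality holds if $u(S^*)\ge Y/2$. Suppose that $u(S^*)<Y/2$. By the union bound, it suffices to show that this iteration stalls with probability at most $1/(10(n+1)^2)$.

For $i\in K$ and $j\in S^*\setminus X$, we have $d_i(j)=\gamma c_i(j)$. This is clear in Step 1 of Algorithm 2. In Step 3, an element with $c_i(j)>1/\Gamma$ would have allowed Step 2 to continue with $T=S^*$. Using $c_i(S^*)\ge1$, we obtain

$$h(S^*)=\gamma\sum_{i\in K}y_i\min\{1,c_i(S^*\setminus X)\}\ge\gamma\sum_{i\in K}y_i\big(1-c_i(S^*\cap X)\big)=\gamma\big(Y-u(S^*)\big)>\frac{\gamma Y}2.$$

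Put $S_p:=S^*\cap I_p$. Then $\sum_ph(S_p)\ge h(S^*)$, and $\sum_p\rho(S_p)\le B$ by (2). The indices with $h(S_p)<\gamma Y/(4n)$ contribute at most $\gamma Y/4$ to the first sum. Averaging over the other indices gives a $p$ with

$$h(S_p)\ge\frac{\gamma Y}{4n},\qquad\rho(S_p)\le\frac{4B\,h(S_p)}{\gamma Y}.$$

By Lemma 3, except with probability at most $1/(10(n+1)^2)$, some run in Step (b) gives $w(S_p)\ge h(S_p)/(640\gamma\tau)$. Then $(w,S_p)$ satisfies (5). The minimizer of $\rho(T)/w(T)$ satisfies (5) as well, so the iteration does not stall. □

**Theorem 1** *There is an absolute constant $C$ with the following property. Given an instance of* SCIP *and integers $L\ge1$ and $1\le k\le m$, a randomized algorithm finds a feasible solution that, with probability at least $9/10$, has cost at most*

$$\max\Big\{\Delta_{k+1},\ C\sigma\Big(\sqrt{\log(k+1)}+\log(1+k/\sigma)\Big)\Big\}\cdot\mathsf{OPT},$$

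*where $\sigma=\lceil\sqrt{\Pi/L}\,\rceil$. Its running time is $2^{O(L)}$ times a polynomial in the input size. In particular, it is polynomial for $L=\lceil\log(mn)\rceil$.*

*Proof* By Lemma 2, it suffices to show that Algorithm 3 achieves the ratio $O(\Phi)$ on the reduced instance. We may assume that $\rho(Q_0)>0$. Some value $B$ in Step 2 then satisfies $\mathsf{OPT}\le B\le2\,\mathsf{OPT}$.

Suppose that the event of Lemma 5 occurs for this $B$. No attempt returns $u=0$, so by Lemma 1 some attempt returns a set $X$. At that moment, $z$ is a non-negative combination of vectors with $u(N)<2u(S^*)$. Hence

$$\rho(A(z))=z(A(z))\le z(N)\le2z(S^*)\le2\,\mathsf{OPT}.$$

Lemma 4 now gives $\rho(A(z)\cup X)\le2\,\mathsf{OPT}+O(\Phi B)=O(\Phi)\,\mathsf{OPT}$. □

## 5 Lower Bounds

We combine the pair of functions used in [18] with two facts about unweighted set cover. Let $\nu$ be the number of points plus the number of sets. First, approximating the optimum within $c_0\ln\nu$ is NP-hard for some constant $c_0>0$ (see [4]). Second, the greedy algorithm finds a cover of size at most $1+\ln\nu$ times the value of any fractional cover [14].

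**Theorem 2** *Fix $0<\zeta<1$ and $\kappa\ge0$, and consider the instances of* SCIP *with $\Pi\le n^\zeta$ and $m\le n^\kappa$. Define*

$$\alpha^*(n):=\begin{cases}\sqrt{n^\zeta/\log n}&\text{if }\kappa=0,\\\sqrt{n^\zeta}&\text{if }0<\kappa\le\zeta/2,\\\sqrt{n^\zeta\log n}&\text{if }\kappa>\zeta/2.\end{cases}$$

*A randomized polynomial-time algorithm achieves the ratio $O(\alpha^*(n))$ with probability at least $2/3$. No such algorithm achieves the ratio $o(\alpha^*(n))$, where for $\kappa>0$ we assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

*Proof* For the upper bound, apply Theorem 1 with $k=m$, $L=\lceil\log(mn)\rceil$, and $n^\zeta$ in place of $\Pi$. Then $\sigma=\Theta(\sqrt{n^\zeta/\log n})$. When $\kappa\le\zeta/2$, we have $\log(1+m/\sigma)=O(\log\log n)$. This gives the three bounds.

For the lower bound, suppose that an algorithm achieves the ratio $\alpha=o(\alpha^*(n))$. If $\kappa>0$, take a set cover instance with sets $F_1,F_2,\dots$, large size $\nu$, and optimum $\mathrm{opt}$. Put $n:=\nu^c$, where the integer constant $c$ satisfies $1/c<\min\{1-\zeta,\kappa\}$, and also $1/c<\kappa-\zeta/2$ if $\kappa>\zeta/2$. If $\kappa=0$, take the instance with one point and one set, and any large $n$.

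Choose a constant $c'$ such that the algorithm makes at most $n^{c'}$ queries on instances of our class whose numbers are integers at most $n$. Put $\ell:=\lceil1+\ln\nu\rceil$ if $0<\kappa\le\zeta/2$, and $\ell:=1$ otherwise. Define

$$\beta:=\lceil(c'+2)\log n\rceil,\qquad q:=\Big\lfloor\sqrt{\beta n^\zeta/(12\ell)}\Big\rfloor,\qquad s:=\ell q.$$

For each $F_p$, create a block $V_p$ consisting of $s$ disjoint cells $V_{p,1},\dots,V_{p,s}$, each of size $\lfloor n^\zeta/s\rfloor\ge n^\zeta/(2s)$. Add elements that affect neither the cost nor the constraints until there are $n$ elements.

If $\kappa\le\zeta/2$, the constraints are

$$\sum_{p:\,x\in F_p}|X\cap V_p|\ge s\qquad\text{for every point }x.\tag{10}$$

If $\kappa>\zeta/2$, they are

$$\sum_{p:\,x\in F_p}|X\cap V_{p,t}|\ge1\qquad\text{for every point }x\text{ and }1\le t\le s.\tag{11}$$

For large $n$, there are at most $n^\kappa$ constraints.

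Let $R_p$ contain one uniformly random element of each cell of $V_p$, with all choices independent. Define

$$\rho_0(X):=\sum_p\min\{q,|X\cap V_p|\},$$

$$\rho_R(X):=\sum_p\min\big\{q,\ \min\{\beta,|X\cap R_p|\}+|(X\cap V_p)\setminus R_p|\big\}.$$

Both are rank functions of direct sums of truncated partition matroids, and both have dependency at most $n^\zeta$. The union of the sets $R_p$ over an optimal cover is feasible, and its $\rho_R$-cost is at most $\beta\cdot\mathrm{opt}$.

Fix $X$ and $p$, and fix $X'\subseteq X\cap V_p$ of size $\min\{q,|X\cap V_p|\}$. If $|X'\cap R_p|\le\beta$, then the $p$th terms of $\rho_0(X)$ and $\rho_R(X)$ both equal $|X'|$. The variable $|X'\cap R_p|$ is a sum of independent indicators with mean at most $2qs/n^\zeta\le\beta/6$. By the Chernoff bound, it exceeds $\beta$ with probability at most $2^{-\beta}$. Hence

$$\Pr[\rho_0(X)\ne\rho_R(X)]\le n2^{-\beta}\le n^{-c'-1}.$$

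Run the algorithm on $\rho_0$. Its queries and output are independent of the sets $R_p$. With probability at least $1-2/n$, the two functions agree on all queries and on the output, and the run on $\rho_R$ with the same random bits is then identical. Thus, with probability at least $1/2$, the run on the explicit function $\rho_0$ gives a feasible $X$ with

$$\rho_0(X)\le\alpha\beta\cdot\mathrm{opt}.$$

If $\kappa=0$, every feasible $X$ has $\rho_0(X)=q$. So $\alpha\ge q/\beta=\Omega(\alpha^*(n))$, a contradiction. If $\kappa>0$, we extract a cover of size at most $\rho_0(X)/q$ as follows.

- Under (10), take all $F_p$ with $|X\cap V_p|\ge q$. For the other indices, the numbers $|X\cap V_p|/s$ form a fractional cover of the remaining points. The greedy algorithm covers these points with at most $\sum|X\cap V_p|/q$ sets, where the sum is over the other indices.
- Under (11), we have $s=q$. For each $t$, the sets $F_p$ with $X\cap V_{p,t}\ne\emptyset$ form a cover. The sizes of these $q$ covers sum to at most $\rho_0(X)$, and we take the smallest.

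This approximates set cover within

$$\alpha\beta/q=O\Big(\alpha\sqrt{\ell\log n/n^\zeta}\Big)=o(\log\nu)$$

in randomized polynomial time. Repetition amplifies the success probability, so $\mathrm{NP}\subseteq\mathrm{BPP}$. □

## A Deterministic Algorithm for Fixed $k$

We use the standard bound $\sum_{i\le t}\binom Di\le(eD/t)^t$ for real $0<t\le D$.

**Lemma 6** *There is an absolute constant $C_1$ such that* SCIP *with one constraint has a deterministic $C_1\lceil\sqrt{\Pi/L}\,\rceil$-approximation algorithm whose running time is $2^{O(L)}$ times a polynomial.*

*Proof* For $k=1$, we have $\Gamma=1$ and $\Phi\le2\sigma$, and Algorithm 1 is called only with $\gamma=|K|=1$. We construct a list of $2^{O(L)}D^2$ subsets of $I$ with the following property. For every $S$ as in Lemma 3, some listed set, scanned in any order with some $\theta\in\Theta$, gives the bound on $w(S)$ in that lemma. If Step (b) uses this list, then the event of Lemma 5 always occurs, and the proof of Theorem 1 applies.

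We use the notation of the proof of Lemma 3. Now $H\le Y$ and $D=\tau^2L$.

For Case 1, list all sets of size at most $L/\tau$. There are at most $(e\tau^3)^{L/\tau}=2^{O(L)}$ of them. Scanning $J$ with $\theta=\infty$ gives $w(J)=Y\min\{1,d_1(J)\}\ge v(J)\ge H/2$.

In Case 2, $s\theta\le sv_s\le Y$. When a set $U$ with $|U|\le s$ is scanned, we therefore have $r_1\ge\theta$ before each element. Every $j\in U\cap J_s$ has $Yd_1(j)\ge v(j)\ge\theta$, and so receives $w(j)=\theta$. It remains to list, for each $L/\tau<s\le D$, sets of size at most $s$ such that every $s$-element subset of $I$ meets one of them in at least $t_s$ elements. Write $x:=x_s$.

If $x>1$, list the parts of a partition of $I$ into at most $2D/s$ sets of size at most $s$. One part contains at least $s^2/(2D)=Lx^2/2\ge t_s$ of the $s$ elements. If $t_s\le1$, list the singletons.

Otherwise, put $t:=\lceil t_s\rceil$. As in Lemma 3, $t\le s$ and $t\le L\sqrt x/2$. Put $\omega:=\lfloor s/t\rfloor\ge s/(2t)$. Partition $I$ into $\lceil D/\omega\rceil$ cells of size at most $\omega$, and distribute the cells evenly among $\omega$ groups. The number of cells in a group is at most

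$$\lceil D/\omega^2\rceil\le\lceil4t^2/(Lx^2)\rceil\le3t/x^{3/2}.$$

List all unions of at most $t$ cells from a common group. They have size at most $s$. Some group contains at least $s/\omega\ge t$ of the $s$ elements, so some listed union contains at least $t$ of them. By (8), the number of unions is at most $\omega(3e/x^{3/2})^t\le2^{4L}D$. □

**Theorem 3** *For every fixed integer $k\ge1$ and fixed $\varepsilon>0$,* SCIP *has a deterministic polynomial-time algorithm with the approximation ratio*

$$\max\big\{\Delta_{k+1},\ 1+\varepsilon,\ \varepsilon\sqrt{\Pi/\log n}\big\}.$$

*Proof* By Lemma 2, we may assume that there are at most $k$ constraints. Put $L:=\lceil(2C_1k/\varepsilon)^2\log n\rceil$, so that $2^{O(L)}$ is polynomial in $n$.

If $\Pi\ge L$, apply Lemma 6 to each constraint separately and take the union. Its cost is at most

$$2C_1k\sqrt{\Pi/L}\cdot\mathsf{OPT}\le\varepsilon\sqrt{\Pi/\log n}\cdot\mathsf{OPT}.$$

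If $\Pi<L$, every component has polynomially many subsets, and we adapt the method of Frieze and Clarke [5]. Put $q:=\lceil2k/\varepsilon\rceil$. If $\delta\le q$, enumerate all solutions. Otherwise, guess by enumeration the $q$ components with the largest values $\rho(S^*\cap I_p)$, together with the intersections of $S^*$ with them. Let $G$ be the union of these intersections, and let $\beta\le\mathsf{OPT}/q$ be the smallest of their costs.

For each other component $I_p$ and each $T\subseteq I_p$ with $\rho(T)\le\beta$, introduce a variable $\xi_{p,T}\ge0$. Minimize $\sum_{p,T}\rho(T)\xi_{p,T}$ subject to

$$\sum_T\xi_{p,T}=1\ \text{ for each such }p,\qquad\sum_{p,T}a_i(T)\xi_{p,T}\ge b_i-a_i(G)\ \text{ for each }i.$$

For the correct guess, the optimal value is at most $\mathsf{OPT}-\rho(G)$ by (2). An optimal vertex has at most $\delta-q+k$ positive variables. Hence at most $k$ components have more than one positive variable, and at most $2k$ variables are fractional.

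The union of $G$ and all sets $T$ with a positive variable is feasible. By subadditivity, its cost is at most $\mathsf{OPT}+2k\beta\le(1+\varepsilon)\mathsf{OPT}$. We output the best feasible set over all guesses. □
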